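\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Zb}{\bar{\bm Z}}
\newcommand{\Pb}{\bar{\bm P}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{\bf Minority Features Can Vanish and Return: Re-entrant Neural Collapse under Cross-entropy Loss with Imbalanced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On imbalanced data, weight decay first merges the features of the minority classes into one vector and later sends that vector to zero. For the unconstrained feature model with cross-entropy loss and two class sizes, Hong and Ling found the exact threshold of the first event. They proved that the second has a single threshold when there is no bias, and left open the case of a regularized bias. We settle this case, and the answer is negative. (a) As weight decay increases, the minority features can vanish exactly, return, and vanish again, although the problem is convex with a unique minimizer. (b) There are never more than three such transitions. (c) A return requires at least three majority classes, more than $\kappa^*\in(140,141)$ minority classes per majority class, and an imbalance ratio above $r^*\in(163,164)$. All three bounds are sharp, and if one of them fails, the threshold is unique for every bias penalty. (d) With $J+1$ class sizes, the dimension of the features can fall and recover $J$ times between two consecutive collapse thresholds.
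\end{abstract}

\section{Introduction}
A deep classifier that is trained well past zero training error develops a rigid geometry in its last layer. Papyan, Han, and Donoho~\cite{PHD20} called this neural collapse (${\cal NC}$). On balanced data it has four parts:
\begin{itemize}
\item ${\cal NC}_1$: all samples of a class receive the same feature;
\item ${\cal NC}_2$: the centered class means are the vertices of a regular simplex;
\item ${\cal NC}_3$: the classifier vectors are proportional to these means;
\item ${\cal NC}_4$: the network predicts the class with the nearest mean.
\end{itemize}

Most of the theory uses the unconstrained feature model (UFM), in which the features are free variables~\cite{MPP20,FHLS21,ZDZ21}. In this model, Fang et al.~\cite{FHLS21} discovered \emph{minority collapse}: under strong imbalance, the rare classes become indistinguishable. Hong and Ling~\cite{HL24} analyzed the cross-entropy loss with $k_A$ majority classes of size $n_A$ and $k_B$ minority classes of size $n_B$. In terms of a normalized weight decay $\lambda$, minority collapse starts at $\lambda=\sqrt{n_B}$, and all features are zero from $\lambda=\sqrt{n_A}$ on. In between there are two phases. In the first, the minority classes share a nonzero feature. In the second, their features and classifier vectors are exactly zero.

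For the bias-free model, \cite[Theorem 3.2(e)]{HL24} shows that one threshold separates the two phases. With a regularized bias, which is the main model of~\cite{HL24}, the phase was identified only near the two ends of the interval. The missing step was the monotonicity of an implicitly defined function $\xi$. This leaves three questions.
\begin{enumerate}[~~~(a)]
\item Once weight decay has removed the minority features, can more weight decay bring them back?
\item If so, how often, and for which datasets?
\item What changes when there are more than two class sizes?
\end{enumerate}

Our contributions are as follows. (i) The minority features can return, and they do so at most once. This determines all possible phase sequences for two clusters (Theorem~\ref{thm:phase}). (ii) We find how far the single-threshold theorem extends to a regularized bias. It holds under any one of three conditions on the class counts and sizes, and none of them can be relaxed (Theorem~\ref{thm:sharp}). (iii) With more class sizes, the number of recoveries of the feature dimension is unbounded (Theorem~\ref{thm:many}).

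\subsection{Notation}
Matrices and vectors are in boldface. We write $\bm I_n$ for the identity, $\bm 1$ for the all-ones vector, $\bm J_n=\bm 1\bm 1^\top$, and $\bm C_n=\bm I_n-\bm J_n/n$. The indicator vector of a set $\Gamma$ is $\bm 1_\Gamma$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Logarithms are natural, and $t_+=\max\{t,0\}$.

\subsection{Organization}
Section~\ref{s:prelim} recalls the model and earlier work, and Section~\ref{s:main} states the results. Section~\ref{s:num} evaluates one example and the two constants. The proofs are in Section~\ref{s:proof}.

\section{Preliminaries}\label{s:prelim}
\subsection{Unconstrained feature model}
There are $K$ classes of sizes $\bm n=(n_1,\dots,n_K)^\top$, with $N=\sum_kn_k$ samples and one-hot label matrix $\bm Y\in\RR^{K\times N}$. A \emph{cluster} is the set of all classes of a given size. For $d\ge K$ and positive $\lambda_W,\lambda_H,\lambda_b$, the UFM minimizes
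\[
\frac1N\ell_{CE}(\bm W^\top\bm H+\bm b\bm 1^\top,\bm Y)+\frac{\lambda_W}2\|\bm W\|_F^2+\frac{\lambda_H}2\|\bm H\|_F^2+\frac{\lambda_b}2\|\bm b\|^2
\]
over $\bm W\in\RR^{d\times K}$, $\bm H\in\RR^{d\times N}$ and $\bm b\in\RR^K$. Here $\ell_{CE}$ sums the cross-entropy over the columns. With $\bm Z=\bm W^\top\bm H$ and $\lambda_Z=\sqrt{\lambda_W\lambda_H}$, this is equivalent~\cite{RFP10,ZDZ21} to the convex program
\begin{equation}\label{eq:ufm}\tag{\bf UFM}
\min_{\bm Z,\bm b}~{\cal L}(\bm Z,\bm b):=\frac1N\ell_{CE}(\bm Z+\bm b\bm 1^\top,\bm Y)+\lambda_Z\|\bm Z\|_*+\frac{\lambda_b}2\|\bm b\|^2.
\end{equation}
At a minimizer, $\bm W^\top\bm W\propto(\bm Z\bm Z^\top)^{1/2}$ and $\bm H^\top\bm H\propto(\bm Z^\top\bm Z)^{1/2}$. So a classifier vector or a feature is zero exactly when the corresponding row or column of $\bm Z$ is zero, and $\rank\bm Z$ is the dimension spanned by the features.

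We put $\lambda=N\lambda_Z$ and $\bm D=\diag(\bm n)$. The data and $\lambda_b\in(0,\infty)$ stay fixed while $\lambda$ varies. Our proofs start from the following result; statement numbers in~\cite{HL24} refer to the arXiv version.

\begin{proposition}[{\cite[Theorem 3.1, Lemma 5.2 and Corollary 5.3]{HL24}}]\label{prop:HL}
The minimizer of~\eqref{eq:ufm} is unique and has the form $\bm Z=\Zb\bm Y$, with $\bm 1^\top\Zb=0$ and $\bm 1^\top\bm b=0$. The pair $(\Zb,\bm b)$ is invariant under permutations of the classes within a cluster. Let $\Pb$ be the column-wise softmax of $\Zb+\bm b\bm 1^\top$. Then $(\Zb\bm Y,\bm b)$ is the minimizer if and only if
\begin{equation}\label{eq:opt}
\bm G:=(\bm I-\Pb)\bm D^{1/2}\in\lambda\,\partial\|\Zb\bm D^{1/2}\|_*,\qquad(\bm I-\Pb)\bm n=N\lambda_b\bm b.
\end{equation}
\end{proposition}

\subsection{Neural collapse}
\paragraph{${\cal NC}$ on imbalanced data:} The limit of vanishing weight decay is described by the SELI geometry~\cite{TKV22,BKV23}. At positive weight decay, the models with closed-form solutions behave monotonically. Under the square loss, the minimizer is obtained by thresholding the singular values of a fixed matrix, both without a bias~\cite{DNT23} and with an unpenalized bias~\cite{L24}. Hence its rank never increases with $\lambda$. Under cross-entropy with nonnegative features and no bias, the feature of class $k$ is zero exactly when $\lambda^2\ge n_k(K-1)/K$~\cite{DTN24}. Averaging the loss class by class removes the effect of imbalance for normalized features~\cite{LXS26}. To our knowledge, \cite[Theorem 3.2]{HL24} remains the best published description of the path of~\eqref{eq:ufm}.

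\paragraph{Regularization paths:} In the Lasso, correlations in the design can make variables leave the active set and re-enter it many times~\cite{EHJT04,MY12}. The UFM has no design matrix, and its only data are the class sizes. We bound the number of transitions by a Rolle-type argument, in the spirit of~\cite{K91}. The block decomposition in Section~\ref{ss:basic} and the optimality equations for zero minority features come from~\cite{HL24}. The reduction to one explicit function and the analysis of that function are new.

\section{Main results}\label{s:main}
We begin with two clusters: $k_A\ge2$ classes of size $n_A$ and $k_B\ge2$ classes of size $n_B<n_A$. For $\sqrt{n_B}<\lambda<\sqrt{n_A}$, the minimizer is in one of two phases, which are cases (b) and (c) of~\cite[Theorem 3.2]{HL24}.
\begin{itemize}
\item \emph{Collapsed phase:} $\rank\Zb=k_A$. The minority classes share a nonzero feature and a nonzero classifier vector.
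\item \emph{Vanishing phase:} $\Zb=\diag(\alpha\bm C_{k_A},\bm 0)$ with $\alpha>0$, so $\rank\Zb=k_A-1$. All minority features and classifier vectors are zero.
\end{itemize}

\begin{definition}[\bf Re-entrance]
Let $\cT$ be the set of $\lambda\in(\sqrt{n_B},\sqrt{n_A})$ for which the minimizer is in the vanishing phase. The instance $(k_A,k_B,n_A,n_B,\lambda_b)$ is \emph{re-entrant} if $\cT$ is not an interval.
\end{definition}

The transitions are governed by one elementary function. Put
\[
k=k_A,\quad m=k-1,\quad\kappa=\frac{k_B}{k_A},\quad r=\frac{n_A}{n_B},\quad R=\frac\kappa r,\quad\nu=\frac{k_BN\lambda_b}{Kn_A},
\]
and define three functions of $\beta\in\RR$ by
\begin{equation}\label{eq:xys}
y=\frac{e^\beta}{\kappa+e^\beta},\qquad x=\nu\beta+Ry,\qquad s=\sqrt{(1+1/\kappa)(x^2+Ry^2)}.
\end{equation}
All three increase for $\beta>0$. On the open interval $I=\{\beta>0:s(\beta)<1\}$, let
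\begin{equation}\label{eq:Xi}
\Xi(\beta)=\log\frac{k-x-ms}{s-x}+k\log\frac{\kappa(s-x)}{xe^\beta}.
\end{equation}

\begin{theorem}[\bf Phase sequences for two clusters]\label{thm:phase}
For every instance, one of the following holds:
\begin{enumerate}[(i)]
\item $\cT=[\lambda^*,\sqrt{n_A})$ with $\sqrt{n_B}<\lambda^*<\sqrt{n_A}$;
\item $\cT=[\lambda_1,\lambda_2]\cup[\lambda_3,\sqrt{n_A})$ with $\sqrt{n_B}<\lambda_1\le\lambda_2<\lambda_3<\sqrt{n_A}$.
\end{enumerate}
Each threshold equals $\sqrt{n_A}\,s(\beta)$ for a root $\beta$ of $\Xi$. Both alternatives occur. For example, (ii) holds for
\begin{equation}\label{eq:ex}
k_A=50,\quad k_B=50000,\quad n_A=10^4,\quad n_B=1,\quad\lambda_b=2.184\times10^{-4}.
\end{equation}
In this instance the minority features are zero for $2.22\le\lambda\le4.47$, nonzero for $5.77\le\lambda\le11.7$, and zero again for $\lambda\ge20.7$.
\end{theorem}

In~\cite[Theorem 3.2]{HL24}, $\xi<0$ implies the collapsed phase and $\xi>0$ implies the vanishing phase. So in the instance~\eqref{eq:ex}, $\xi$ is not strictly increasing in $\lambda_Z$, and the single-threshold statement is false.

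Here is an informal account of the mechanism. In the vanishing phase, $\beta$ is the gap between the majority and minority biases. A minority sample gives total probability $y$ to the majority classes, and a majority sample gives total probability $x$ to the minority classes. The ridge penalty makes $\beta$ roughly proportional to $\lambda$, so $y$ grows exponentially in $\lambda$ while it is small. The resulting loss can outgrow the weight decay, and it then pays to separate the clusters again. Later the growth of $y$ saturates and weight decay prevails.

The exponential growth needs room, and the next theorem says how much. Let $\kappa^*$ be the infimum of all $\kappa>0$ such that
\begin{equation}\label{eq:kstar}
\frac{\kappa}{\kappa+e^\beta}-\frac1\beta>\frac12\Big(1+\frac1{\sqrt{1+\kappa}}\Big)\quad\text{for some }\beta>0.
\end{equation}
Let $r^*$ be the infimum of all $r>1$ such that
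\begin{equation}\label{eq:rstar}
\Big(1-\frac\eta{\sqrt r}\Big)\Big(1-\frac1{\log(\eta\sqrt r)}\Big)>\frac12\Big(1+\frac1{\eta^2}\Big)\quad\text{for some }\eta\in(1,\sqrt r).
\end{equation}
Each condition defines an open half-line. Section~\ref{ss:const} shows that $140<\kappa^*<141$ and $163<r^*<164$.

\begin{theorem}[\bf Sharp conditions for re-entrance]\label{thm:sharp}\quad
\begin{enumerate}[(a)]
\item Every re-entrant instance satisfies $k_A\ge3$, $k_B/k_A>\kappa^*$ and $n_A/n_B>r^*$.
\item Re-entrant instances exist for every $k_A\ge3$. Over all re-entrant instances, the infimum of $k_B/k_A$ is $\kappa^*$ and the infimum of $n_A/n_B$ is $r^*$.
\end{enumerate}
\end{theorem}

\begin{corollary}[\bf Single threshold]
Suppose that $k_A=2$, or $k_B\le140k_A$, or $n_A\le163n_B$. Then alternative (i) holds for every $\lambda_b>0$. In particular, it holds whenever $K\le423$.
\end{corollary}

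Thus the single threshold is correct for all the two-cluster experiments in~\cite{HL24}, which have ten classes. It can fail for a label set as large as a language-model vocabulary, as in~\eqref{eq:ex}.

With more clusters, a cluster of at least two classes of size $n$ collapses at $\lambda=\sqrt n$ (Lemma~\ref{lem:contrast}). Between two consecutive values of this kind, the rank can oscillate arbitrarily often.

\begin{theorem}[\bf Repeated re-entrance]\label{thm:many}
For every $J\ge1$ there are a dataset with $J+1$ clusters, a penalty $\lambda_b>0$, and values $\lambda_1<\dots<\lambda_{2J+1}$ with the following properties. All $\lambda_j$ lie strictly between the square roots of the two smallest cluster sizes, and
\[
\rank\Zb=3J\ \text{ at }\lambda_1,\lambda_3,\dots,\lambda_{2J+1},\qquad\rank\Zb<3J\ \text{ at }\lambda_2,\lambda_4,\dots,\lambda_{2J}.
\]
\end{theorem}

For $J=1$, this number of recoveries is optimal by Theorem~\ref{thm:phase}. For $J\ge2$ we prove no matching upper bound, and the construction uses a very large number of rare classes. The three bounds in Theorem~\ref{thm:sharp} are sharp one at a time; we do not claim that together they are sufficient. Finally, all our results concern global minimizers of the UFM. Whether trained networks show the same effect is a question for future work.

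\section{Numerics}\label{s:num}
This section only evaluates elementary functions, and can be checked with a calculator.

\subsection{A re-entrant instance}\label{ss:ex}
For~\eqref{eq:ex} we have $k=50$, $\kappa=1000$, $R=0.1$ and $\nu=0.012$. Formulas~\eqref{eq:xys} and~\eqref{eq:Xi} give the following rounded values.
\[
\begin{array}{c|cccccc}
e^\beta&3&6&30&60&300&1000\\\hline
100x&1.3482&2.2098&4.3727&5.4793&9.1522&13.2893\\
100s&1.3522&2.2189&4.4709&5.7671&11.7113&20.6648\\
\Xi&13.3&-5.4&-3.7&3.1&3.9&-23.2
\end{array}
\]
So $\Xi$ changes sign three times, at roots where $\sqrt{n_A}\,s=100s$ lies in $(1.35,2.22)$, $(4.47,5.77)$ and $(11.7,20.7)$.

\subsection{The constants $\kappa^*$ and $r^*$}\label{ss:const}
The left side of~\eqref{eq:kstar} is concave in $\beta$ where $e^\beta<\kappa$, and is below $1/2$ elsewhere. For $\kappa=141$ and $e^\beta=20.4$ it exceeds $0.54198$, while the right side is below $0.54196$. For $\kappa=140$, its derivative is positive at $e^\beta=20$. At $e^\beta=20.4$ its value is $0.54120\ldots$ and its derivative lies in $(-0.0011,0)$. Its maximum is therefore below $0.5413$, while the right side exceeds $0.5421$. Hence $140<\kappa^*<141$.

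For $r=164$ and $\eta=3$, the left side of~\eqref{eq:rstar} is $0.5558\ldots>5/9$. For $r=163$, the logarithm of the ratio of the two sides is concave in $\log\eta$. Its derivative is positive at $\eta=2.9$. At $\eta=3$ its value is below $-0.0006$ and its derivative lies in $(-0.004,0)$. Its maximum is therefore negative. Hence $163<r^*<164$.

\section{Proof}\label{s:proof}
\subsection{Basic facts and optimality condition}\label{ss:basic}
Recall that $\bm G\in\lambda\partial\|\bm A\|_*$ means $\|\bm G\|\le\lambda$ and $\langle\bm G,\bm A\rangle=\lambda\|\bm A\|_*$. If both matrices are block diagonal for an orthogonal decomposition, this holds if and only if it holds on each block.

Let $\Gamma$ be a cluster of at least two classes of size $n_\Gamma$, and let $E_\Gamma$ be the space of zero-sum vectors supported on $\Gamma$. By permutation invariance, $\Zb$ and $\Zb^\top$ act on $E_\Gamma$ as a scalar $\alpha_\Gamma$. Likewise $\Pb$ and $\Pb^\top$ act as $p-q$, where $p$ and $q$ are the diagonal and off-diagonal entries of the $\Gamma$-block of $\Pb$. Note that $p/q=e^{\alpha_\Gamma}$. The next lemma is the collapse threshold of~\cite{HL24}.

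\begin{lemma}\label{lem:contrast}
If $\lambda\ge\sqrt{n_\Gamma}$, then $\alpha_\Gamma=0$. Otherwise $\alpha_\Gamma>0$ and $\sqrt{n_\Gamma}(1-p+q)=\lambda$.
\end{lemma}
\begin{proof}
On $E_\Gamma$, \eqref{eq:opt} reads $\sqrt{n_\Gamma}(1-p+q)\in\lambda\partial|\alpha_\Gamma|$. The left side is positive, so $\alpha_\Gamma\ge0$. If $\alpha_\Gamma>0$, then $\lambda=\sqrt{n_\Gamma}(1-p+q)<\sqrt{n_\Gamma}$. If $\alpha_\Gamma=0$, then $\sqrt{n_\Gamma}\le\lambda$.
\end{proof}

Now take two clusters and $\sqrt{n_B}<\lambda<\sqrt{n_A}$, so that $\alpha_A>0=\alpha_B$. The remaining block is $V=\operatorname{span}\{\bm 1_A,\bm 1_B\}$. Let $x$ be the total minority probability in a majority column of $\Pb$, and $y$ the total majority probability in a minority column. With $\bm\zeta=\bm 1_A/k_A-\bm 1_B/k_B$, the $V$-block of $\bm G$ is
\begin{equation}\label{eq:GV}
\bm\zeta\,(x\sqrt{n_A}\bm 1_A-y\sqrt{n_B}\bm 1_B)^\top,\quad\text{with norm }\sqrt{n_A}\sqrt{(1+1/\kappa)(x^2+Ry^2)}.
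\end{equation}
This matrix has rank one, so the $V$-block of $\Zb\bm D^{1/2}$ is a nonnegative multiple of it. A positive multiple gives the collapsed phase, and zero gives the vanishing phase.

From here on $x,y,s$ are the functions~\eqref{eq:xys}. For $0<x<\sigma\le1$, define
\[
F(\sigma,\beta)=m\log(\sigma-x)+\log(k-x-m\sigma)-k\log x-k\log\frac y{1-y}.
\]
Since $y/(1-y)=e^\beta/\kappa$, we have $\Xi(\beta)=F(s(\beta),\beta)$. The function $F$ is strictly increasing in $\sigma$, because $k-x-m\sigma>\sigma-x$ for $\sigma<1$. As $\beta$ runs through the interval where $0<x<\sigma$, it decreases strictly from $+\infty$ to $-\infty$. So $F(\sigma,\cdot)$ has a unique root $\beta(\sigma)$, which is continuous and strictly increasing on $(0,1]$. Put
\[
T=\{\sigma\in(0,1):s(\beta(\sigma))\le\sigma\}.
\]

\begin{lemma}[\bf Criterion for the vanishing phase]\label{lem:crit}\quad
\begin{enumerate}[(a)]
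\item For $\sigma<1$ and $\beta=\beta(\sigma)$, we have $1-x/\sigma<y$.
\item The set $T$ is closed in $(0,1)$, lies in $(r^{-1/2},1)$, and contains all $\sigma$ close to $1$. Moreover $\beta(\sigma)\in I$ for $\sigma\in T$.
\item $\cT=\sqrt{n_A}\,T$.
\item If $\sigma<1$ and $\beta(\sigma)\in I$, then $\sigma\in T$ if and only if $\Xi(\beta(\sigma))\le0$. A point $\beta_0\in I$ is a root of $\Xi$ if and only if $\beta_0=\beta(s(\beta_0))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The equation $F=0$ says that
\[
\frac{k-x-m\sigma}{\sigma-x}\Big(\frac{\sigma-x}x\Big)^k=\Big(\frac y{1-y}\Big)^k.
\]
The first factor exceeds $1$. Hence $(\sigma-x)/x<y/(1-y)$, which is the claim.

(b) Closedness follows from continuity. Let $\sigma\in T$. By Cauchy--Schwarz and (a),
\[
x+y/\sqrt r\le s\le\sigma<x+\sigma y,
\]
so $\sigma>r^{-1/2}$. If $\beta=\beta(\sigma)\le0$, then $Ry\ge x$, so $Ry^2\ge x^2/R>x^2/\kappa$ and $s>(1+1/\kappa)x$. This gives $(\sigma-x)/x>1/\kappa\ge y/(1-y)$, contradicting (a). Hence $\beta(\sigma)\in I$.

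At $\sigma=1$, the equation $F=0$ becomes $x=1-y$, that is, $\nu\beta=1-(1+R)y$. Since $R<\kappa$, this forces $1/(1+\kappa)<y<1/(1+R)$. On this range $(1-y)^2+Ry^2$ decreases. Therefore $s^2<(\kappa+1/r)/(\kappa+1)<1$, and all $\sigma$ near $1$ belong to $T$.

(c) Let $\sigma=\lambda/\sqrt{n_A}\in(r^{-1/2},1)$. Consider $\Zb=\diag(\alpha\bm C_k,\bm 0)$ with $\alpha>0$, and $\bm b=\beta(\bm 1_A-k\bm 1/K)$. A minority column of $\Pb$ has majority mass $y(\beta)$. A majority column has entries $p$, $q$ and $x/k_B$, determined by
\[
p+mq=1-x,\qquad p/q=e^\alpha,\qquad(pq^m)^{1/k}=e^\beta x/k_B.
\]
The bias equation in~\eqref{eq:opt} is $x-Ry=\nu\beta$, in agreement with~\eqref{eq:xys}. The condition on $E_A$ is $1-p+q=\sigma$, which means $kq=\sigma-x$ and $kp=k-x-m\sigma$. The last displayed relation then becomes $F(\sigma,\beta)=0$. Conversely, $\beta=\beta(\sigma)$ and $\alpha=\log(p/q)>0$ satisfy all these equations. The condition on $E_B$ holds since $\lambda>\sqrt{n_B}$. By~\eqref{eq:GV}, the condition on $V$ is $s(\beta)\le\sigma$.

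(d) Both statements follow from the strict monotonicity of $F$ in each variable.
\end{proof}

We record one consequence:
\begin{equation}\label{eq:suff}
\text{if }\ \Xi(\beta_-)<0<\Xi(\beta_+)\ \text{ for some }\beta_-<\beta_+\text{ in }I,\text{ then the instance is re-entrant.}
\end{equation}
Indeed, let $\beta_0$ be the largest root in $(\beta_-,\beta_+)$. Then $s(\beta_0)\in T$, slightly larger values of $\sigma$ are outside $T$, and values near $1$ are in $T$.

\subsection{Proof of Theorem~\ref{thm:phase}}
Primes denote derivatives in $\beta$; in particular $y'=y(1-y)$. On $I$, define
\[
u=\frac{Ry}x,\qquad v=1-\frac xs,\qquad z=\log\frac v{1-v},\qquad\omega=\frac{x'}x,\qquad g=1-y-\frac1\beta,\qquad\gamma=(1-u)g,
\]
\[
a=\frac1{1+\kappa},\qquad\chi=\frac{Ry^2}{x^2+Ry^2},\qquad\phi=\frac\chi v,\qquad\psi=2-\chi-\phi,\qquad U=\frac{1-x+\omega}{1-s}.
\]
Note that $u,v,\chi\in(0,1)$, $\omega>0$ and $U>1$. By Lemma~\ref{lem:crit}(a) and (d), $v<y$ at every root of $\Xi$.

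\begin{lemma}\label{lem:der}
The following hold on $I$.
\begin{enumerate}[(a)]
\item $\omega=1/\beta+ug=1-y-\gamma$ and $u'=u\gamma$.
\item $\phi=(2-v-a/v)/(1-a)$. Also $\phi<2-v$ and $\phi\le2/(1+\sqrt a)$, and $\phi>1$ if and only if $v>a$.
\item $z'=\phi\gamma$, $\ \phi'=\phi\psi\gamma$ and $\ \psi'=-\big(2\chi(1-\chi)+\phi\psi\big)\gamma$.
\item $\Xi'$ has the same sign as $m(z'-1)-U$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $x'=\nu+Ry(1-y)$ and $\nu/x=(1-u)/\beta$. This gives $\omega$. Then $(\log u)'=1-y-\omega=\gamma$.

(b) By~\eqref{eq:xys}, $1-\chi=(1-v)^2/(1-a)$. This gives the formula for $\phi$ and the bound $\chi<v(2-v)$. The rest follows from $v+a/v\ge2\sqrt a$ and $\phi-1=(v-a)(1-v)/((1-a)v)$.

(c) We have $(1+e^z)^2=(s/x)^2=(1+1/\kappa)(1+u^2/R)$ and $\chi=u^2/(R+u^2)$. Differentiating gives $vz'=\chi\gamma$ and $\chi'=2\chi(1-\chi)\gamma$. Hence $(\log\phi)'=\big(2(1-\chi)-(1-v)\phi\big)\gamma=\psi\gamma$. Finally, $\psi'=-\chi'-\phi'$.

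(d) Up to a constant, $\Xi=mz+\log(k-x-ms)-\log x-k\beta$. Use $k-x-ms=k(1-x)-m(s-x)$ and $(s-x)'=(s-x)(\omega+z')$ to get
\[
\Xi'=mz'-k-\frac{k\omega+m(s-x)z'}{k-x-ms}=\frac{k(1-s)}{k-x-ms}\big(m(z'-1)-U\big).\qedhere
\]
\end{proof}

Call a root of $\Xi$ \emph{rising} if $\Xi'\ge0$ there. At a rising root, Lemma~\ref{lem:der} gives
\begin{equation}\label{eq:rise}
z'=\phi(1-u)g\ge1+U/m>1+1/m.
\end{equation}
Since $0<\phi<2$ and $\gamma<1$, it follows that
\begin{equation}\label{eq:rise2}
\phi>1,\qquad g>\gamma>\tfrac12,\qquad u<\tfrac12,\qquad a<v<y<\tfrac12,\qquad\beta>2.
\end{equation}
The main step is the following lemma.

\begin{lemma}\label{lem:one}
The function $\Xi$ has at most one rising root.
\end{lemma}
\begin{proof}
Suppose that $\beta_1<\beta_2$ are rising roots. All statements below refer to $[\beta_1,\beta_2]$. We will show that $(z'-1)/U$ is strictly log-concave.

Since $y<1/2$ throughout, $x$ and $y$ are convex and $g$ is concave. Hence $g>1/2$ and $\gamma>0$, so $u$ and $v$ increase. By~\eqref{eq:rise2} at the endpoints, $u<1/2$, $a<v<1/2$ and $\phi>1$ throughout.

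\smallskip\noindent\textbf{Step 1: the factor $\gamma$.} Put $G=-(\log g)''$ and $\Lambda=y'+ug^2$. We have
\[
g=(1-y)\Big(1-\frac{1+e^\beta/\kappa}\beta\Big).
\]
The second factor is positive and concave, and $(\log(1-y))''=-y'$. Thus $G\ge y'$. From $g'=\beta^{-2}-y'$ and $\gamma'=(1-u)(g'-ug^2)$ we get
\begin{equation}\label{eq:gp}
-(1-u)\Lambda<\gamma'<\tfrac14.
\end{equation}
Also $(\log(1-u))'=-ug$, so
\begin{equation}\label{eq:lg}
(\log\gamma)''=-G-u(1-u)g^2-ug'\le-(G-y')-(1-u)\Lambda<0.
\end{equation}
By log-concavity, $\gamma>1/2$ throughout.

\smallskip\noindent\textbf{Step 2: the factor $\phi$.} By Lemma~\ref{lem:der}(c),
\[
(\log\phi)''=-\big(2\chi(1-\chi)+\phi\psi\big)\gamma^2+\psi\gamma'.
\]
If $\psi\ge0$, this is at most $\psi(\gamma'-\phi\gamma^2)\le0$, by~\eqref{eq:gp} and $\phi\gamma^2>1/4$. In all cases, $\phi<2-v$ gives
\begin{equation}\label{eq:psi}
\psi>v-\chi=-v(\phi-1)>-v(1-v).
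\end{equation}
Hence $-\phi\psi<\chi(\phi-1)<\chi(1-v)\le2\chi(1-v)^2<2\chi(1-\chi)$, so the first term of $(\log\phi)''$ is negative. If $\psi<0$, the second term is at most $v(1-u)\Lambda$, by~\eqref{eq:gp} and~\eqref{eq:psi}. So in both cases $(\log\phi)''\le v(1-u)\Lambda$. Adding~\eqref{eq:lg},
\begin{equation}\label{eq:lz}
(\log z')''\le-(G-y')-(1-u)(1-v)\Lambda<0.
\end{equation}
Therefore $z'>1$ throughout, and $z-\log(y/(1-y))$ increases. It is negative at $\beta_2$, so $v<y$ throughout.

\smallskip\noindent\textbf{Step 3: the numerator.} For any $f>1$, we have $(\log(f-1))''\le\frac f{f-1}(\log f)''$. Since $1<z'<2\gamma$ and $\gamma^2\ge2\gamma-1$,
\[
\frac{z'}{z'-1}>\frac{2\gamma}{2\gamma-1}\ge\frac2\gamma>\frac2{(1-u)(1-v)}.
\]
The last inequality uses $g<1-y<1-v$. With~\eqref{eq:lz}, this yields
\begin{equation}\label{eq:num}
(\log(z'-1))''<-2(G-y')-2\Lambda=-2(G+ug^2).
\end{equation}

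\smallskip\noindent\textbf{Step 4: the denominator.} Write
\[
U=U_1+U_2+U_3,\qquad U_1=\frac{1-x}{1-s},\quad U_2=\frac1{\beta(1-s)},\quad U_3=\frac{ug}{1-s}.
\]
The function $s$ is a Euclidean norm of positive convex functions, so it is convex. Thus $1/(1-s)$ and $U_2$ are log-convex. By~\eqref{eq:gp} and $G\ge y'$,
\[
(\log U_3)''\ge\gamma'-G\ge-\Lambda-G\ge-2(G+ug^2).
\]
For $U_1$, put $l=\log(s-x)=\log x+z$. Then $l'=\omega+z'>1$. By Lemma~\ref{lem:der}, \eqref{eq:gp} and~\eqref{eq:psi},
\[
l''=-y'+(\phi-1)\gamma'+\phi\psi\gamma^2\ge-y'-\Lambda-2v(1-v)^3.
\]
Here $y'<1/4$, $\Lambda<y+ug<1-\gamma<1/2$, and $2v(1-v)^3\le27/128<1/4$. So $l''>-1$, and $s-x=e^l$ is increasing and convex. Hence $s'\ge x'\ge0$ and $s''\ge x''\ge0$. Since also $s>x$,
\[
(\log U_1)''=\frac{s''}{1-s}+\frac{(s')^2}{(1-s)^2}-\frac{x''}{1-x}-\frac{(x')^2}{(1-x)^2}\ge0.
\]
By Cauchy--Schwarz, $(\log U)''\ge\sum_i(U_i/U)(\log U_i)''\ge-2(G+ug^2)$.

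\smallskip
Together with~\eqref{eq:num}, this shows that $(z'-1)/U$ is strictly log-concave. It is at least $1/m$ at both endpoints, so it exceeds $1/m$ between them. Thus $\Xi'>0$ on $(\beta_1,\beta_2)$, which contradicts $\Xi(\beta_1)=\Xi(\beta_2)=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:phase}]
We use Lemma~\ref{lem:crit} throughout. At a boundary point $\sigma\in(0,1)$ of $T$ we have $s(\beta(\sigma))=\sigma$, so $\beta(\sigma)$ is a root of $\Xi$. One component of $T$ reaches $1$. The right endpoint of any other component is a limit from above of points outside $T$, at which $\Xi(\beta(\cdot))>0$. It therefore gives a rising root. By Lemma~\ref{lem:one}, $T$ has at most two components, so (i) or (ii) holds.

For the instance~\eqref{eq:ex}, each of the three sign changes in Section~\ref{ss:ex} gives a boundary point of $\cT$. These must be $\lambda_1<\lambda_2<\lambda_3$. The features are also zero for $\lambda\ge\sqrt{n_A}$, by~\cite[Theorem 3.2(d)]{HL24} and continuity. Alternative (i) occurs for $k_A=2$, as shown next.
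\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\paragraph{Theorem~\ref{thm:sharp}(a)}
By the preceding proof, a re-entrant instance has a rising root. We evaluate everything at this root. Since $z'<2$, \eqref{eq:rise} gives $m\ge2$, that is, $k_A\ge3$. It also gives $g>1/\phi\ge(1+\sqrt a)/2$. This is~\eqref{eq:kstar}, so $\kappa>\kappa^*$.

For the last bound, put $\eta=u\sqrt r<\sqrt r$, $A=\sqrt{\kappa+\eta^2}$ and $B=\sqrt{\kappa+1}$. Then $\chi=\eta^2/A^2$ and $1-v=\kappa/(AB)$. Since $v>a$, we have $A>B$, that is, $\eta>1$. A direct computation gives
\[
v-\frac{1+\eta^2}{2A^2}=\frac{B(A-B)^2+2(A-B)}{2A^2B}>0,\qquad\text{so}\qquad\phi<\frac{2\eta^2}{1+\eta^2}.
\]
Next, $e^\beta(1-y)=\kappa y=\eta\sqrt r\,x<\eta\sqrt r$. By~\eqref{eq:rise2}, we have $-\log(1-y)\le2y$, $\beta>2$ and $\beta+\log(1-y)>1$. Therefore
\[
\frac1{\log(\eta\sqrt r)}<\frac1{\beta+\log(1-y)}\le\frac1\beta+y=1-g.
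\]
Inserting these two bounds into $\phi(1-u)g>1$ gives~\eqref{eq:rstar}. Hence $r>r^*$.

\paragraph{Theorem~\ref{thm:sharp}(b)}
We prescribe a root and solve for the parameters. Choose $k$, $k_B$, $\beta>0$ and $\theta>1$. Let $y=e^\beta/(\kappa+e^\beta)$, define $v$ by $v/(1-v)=e^\beta/(\kappa\theta)$, and assume $v>a$. Set
\[
s=\frac k{k+v(\theta^k-1)},\qquad x=(1-v)s,\qquad R=\frac{s^2(2v-v^2-a)}{y^2},\qquad r=\frac\kappa R,\qquad\nu=\frac{x-Ry}\beta.
\]
Then~\eqref{eq:xys} holds and $(k-x-ms)/(s-x)=\theta^k$. So $\Xi(\beta)=0$, and
\[
u=\frac{s(2v-v^2-a)}{y(1-v)}.
\]
Suppose that $r>1$, $u<1$ and $m(z'-1)>U$. Then $\nu>0$ and $\Xi'(\beta)>0$, so the hypothesis of~\eqref{eq:suff} holds. This hypothesis survives an arbitrarily small change of $r$ to a rational value. Choosing integers $n_A,n_B$ with this ratio, and then $\lambda_b$ to match $\nu$, gives a re-entrant instance. We make three choices. In each, the required inequalities hold far enough along the sequence.

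\smallskip\noindent\textbf{Any $k\ge3$.} Let $k_B\to\infty$, with $e^\beta=\kappa^{3/4}$ and $\theta=\kappa^{1/2}$. Then $y\sim\kappa^{-1/4}$ and $v\sim\kappa^{-3/4}$. It follows that $s,u,R\to0$, $\phi\to2$, $g\to1$ and $U\to1$. So $m(z'-1)-U\to m-1>0$.

\smallskip\noindent\textbf{The constant $\kappa^*$.} Fix a rational $\kappa\in(\kappa^*,141)$, and let $\beta$ maximize the left side of~\eqref{eq:kstar}. The derivative of that side is positive at $e^\beta=20$. Hence $e^\beta>20$ and $y>1/9>\sqrt a$. We can therefore fix $\theta>1$ so that $v=\sqrt a$. Let $k\to\infty$ with $k_B=\kappa k$ an integer. Then $s,u,R\to0$ and $U$ stays bounded. By~\eqref{eq:kstar}, $z'\to2g/(1+\sqrt a)>1$, so $m(z'-1)\to\infty$.

\smallskip\noindent\textbf{The constant $r^*$.} Fix $r_0>r^*$ and an $\eta$ satisfying~\eqref{eq:rstar} for $r_0$. For $s_0<1$ close to $1$, take
\[
e^\beta=s_0\eta\sqrt{r_0},\qquad\theta=\frac{2e^\beta}{1+\eta^2}>1,\qquad k_B=\Big\lceil\frac{(1+\eta^2)s_0\theta^k}{2(1-s_0)}\Big\rceil,
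\]
and let $k\to\infty$. Then $\kappa\to\infty$, $\kappa y\to e^\beta$, $\kappa v\to(1+\eta^2)/2$ and $s\to s_0$. Consequently $r\to r_0$, $u\to\eta/\sqrt{r_0}$, and $U$ stays bounded. Moreover,
\[
z'\to\frac{2\eta^2}{1+\eta^2}\Big(1-\frac\eta{\sqrt{r_0}}\Big)\Big(1-\frac1{\log(s_0\eta\sqrt{r_0})}\Big).
\]
This limit exceeds $1$ when $s_0$ is close enough to $1$. So again $m(z'-1)\to\infty$.\qed

\subsection{Many clusters: Proof of Theorem~\ref{thm:many}}
The symbols introduced in this subsection are local to it. For $c>0$, the system~\eqref{eq:opt} is unchanged under $(\bm n,\lambda,N\lambda_b)\mapsto(c\bm n,\sqrt c\,\lambda,cN\lambda_b)$. We may therefore use rational class sizes.

Fix positive integers $\rho_1,\dots,\rho_M$ and $0<\lambda<\min_i\rho_i$. Let $L\to\infty$ through values for which $e^{L/4}$ is an integer. Take $M$ \emph{head} classes of sizes $n_i=\rho_i^2$, and $k_T=e^{5L/4}$ \emph{tail} classes of size $e^{-L}$. The tail has total size $N_T=e^{L/4}$. Set $N\lambda_b=1/L$. Put $\mu_i=\min\{\lambda\rho_i,1\}$, and define the symmetric $M\times M$ matrix $\bm B^*$ by
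\[
B^*_{ii}=\rho_i\big(\tfrac54-\mu_i\big),\qquad B^*_{ij}=-\max\big\{\rho_j\min\{\mu_i,1-\mu_j\},\ \rho_i\min\{\mu_j,1-\mu_i\}\big\}\quad(i\ne j).
\]

\begin{proposition}\label{prop:limit}
For all large $L$, we have $\rank\Zb=M$ if $\bm B^*$ is positive definite, and $\rank\Zb<M$ if $\bm B^*$ has a negative eigenvalue.
\end{proposition}
\begin{proof}
Indices $i,j,l$ range over the head classes.

\smallskip\noindent\textbf{Step 1: the optimality system.} For large $L$, Lemma~\ref{lem:contrast} shows that $\Zb$ has equal tail rows and equal tail columns. Let $\bm E$ consist of the $M$ head columns of $\bm C_K$. Its range is the space of zero-sum vectors that are constant on the tail. This space contains $\bm b$ and the columns of $\Zb$, and $\bm C:=\bm E^\top\bm E=\bm I_M-\bm J_M/K$.

Let $\bm X_0=(\Zb\bm D\Zb^\top)^{1/2}/\lambda$. By~\eqref{eq:opt} and the form of the subdifferential,
\[
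\Zb=\bm X_0(\bm I-\Pb),\qquad\bm G\bm G^\top\preceq\lambda^2\bm I,\qquad\bm X_0(\lambda^2\bm I-\bm G\bm G^\top)=0.
\]
Write $\bm X_0=\bm E\bm X\bm E^\top$ and $\bm b=\bm E\bm\beta$. Then $\bm X\succeq0$ is an $M\times M$ matrix with $\rank\bm X=\rank\Zb$. Let $\bm Q=\bm E^\top(\bm I-\Pb)$, which consists of the head rows of $\bm I-\Pb$. We obtain $\Zb=\bm E\bm X\bm Q$ and
\begin{equation}\label{eq:S}
\bm S:=\lambda^2\bm C-\bm Q\bm D\bm Q^\top\succeq0,\qquad\bm X\bm S=0,\qquad\bm C\bm\beta=L\,\bm Q\bm n.
\end{equation}
Let $P_{ij}$ be the entries of $\Pb$. Let $x_j$ be the total tail probability in column $j$, let $y_i$ be the probability of class $i$ in a tail column, and put $\bar y=\sum_iy_i$. By the definition of the softmax,
\begin{equation}\label{eq:soft}
\log\frac{k_TP_{ij}}{x_j}=(\bm X\bm Q)_{ij}+\beta_i,\qquad\log\frac{k_Ty_i}{1-\bar y}=-(\bm X\bm y)_i+\beta_i.
\end{equation}

\smallskip\noindent\textbf{Step 2: the limit of $\Pb$.} We use the standard dual of~\eqref{eq:ufm}. For a column-stochastic $\bm P$ with columns $\bm p_k$ and $\|(\bm I-\bm P)\bm D^{1/2}\|\le\lambda$, put
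\[
\Psi(\bm P)=\sum_{k=1}^Kn_k\Ent(\bm p_k)-\frac L2\|(\bm I-\bm P)\bm n\|^2,
\]
where $\Ent$ is the Shannon entropy. Then $\Psi(\bm P)\le N\min{\cal L}$. This follows from $\log\sum_ke^{z_k}\ge\langle\bm p,\bm z\rangle+\Ent(\bm p)$, the duality of $\|\cdot\|$ and $\|\cdot\|_*$, and completing the square in $\bm b$. By~\eqref{eq:opt}, all three inequalities are equalities at $\Pb$. So $\Pb$ maximizes $\Psi$.

For any $\bm P$ with equal tail rows and equal tail columns, define $Q_{ii},x_j,y_i,\bar y$ as above, and put
\[
f_i=n_iQ_{ii}-\sum_{j\ne i}n_jP_{ij},\qquad w_i=N_Ty_i,\qquad\delta_i=f_i-w_i=(\bm Q\bm n)_i.
\]
Since $\sum_jn_jx_j=\sum_if_i$, the head columns contribute $\frac54L\sum_if_i+O(1)$ to the entropy term. The tail columns contribute
\[
N_T\log k_T-L\sum_iw_i-\sum_iw_i\log w_i-N_T(1-\bar y)\log(1-\bar y).
\]
The last term, with its sign, lies in $[0,\sum_iw_i]$, and $w-w\log w\le1$. Also $\|(\bm I-\bm P)\bm n\|^2=\sum_i\delta_i^2+(\sum_i\delta_i)^2/k_T$. Therefore
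\begin{equation}\label{eq:dual}
\frac{\Psi(\bm P)-N_T\log k_T}L\le\sum_i\Big(\frac{f_i}4+\delta_i-\frac{\delta_i^2}2\Big)+o(1),
\end{equation}
and equality holds up to $o(1)$ when the $w_i$ are bounded.

For $\Pb$, the inequality $S_{ii}\ge0$ gives $\delta_i\le f_i\le n_iQ_{ii}\le\lambda\rho_i$. Under these constraints, the $i$-th summand in~\eqref{eq:dual} has the unique maximizer $(f_i,\delta_i)=(\lambda\rho_i,\mu_i)$. To approach this value, fix $\varepsilon\in(0,1)$ and take $\bm P$ with
\[
P_{ij}=0\ \ (i\ne j),\qquad Q_{ii}=(1-\varepsilon)\lambda/\rho_i,\qquad w_i=(1-\varepsilon)(\lambda\rho_i-\mu_i),
\]
spreading the rest of each column evenly over the tail. The matrix $(\bm I-\bm P)\bm D^{1/2}$ differs from $\diag((1-\varepsilon)\lambda\bm I_M,\bm 0)$ by $o(1)$ in operator norm. So $\bm P$ is feasible for large $L$. Comparing it with $\Pb$ and letting $\varepsilon\to0$, we get $f_i\to\lambda\rho_i$ and $\delta_i\to\mu_i$ for $\Pb$. With~\eqref{eq:S}, it follows that
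\begin{equation}\label{eq:lim}
Q_{ii}\to\frac\lambda{\rho_i},\quad x_i\to\frac\lambda{\rho_i},\quad P_{ij}\to0\ \ (i\ne j),\quad N_Ty_i=O(1),\quad\frac{\beta_i}L\to\mu_i,\quad\bm S\to0.
\end{equation}

\smallskip\noindent\textbf{Step 3: the limit of $\bm X$.} Taking $i=j$ in~\eqref{eq:soft} gives
\[
\lambda X_{ii}/\rho_i+o(\|\bm X\|)=\big(\tfrac54-\mu_i+o(1)\big)L.
\]
Since $\bm X\succeq0$, this implies $\|\bm X\|=O(L)$. Any subsequence therefore has a further subsequence along which $\lambda\bm X/L\to\bm B\succeq0$, and $B_{ii}=B^*_{ii}$. We work along such a subsequence. As $\bm X\bm y\to0$, \eqref{eq:soft} gives
\begin{equation}\label{eq:exp}
\frac{\log(Ky_i)}L\to\mu_i,\qquad\frac{\log(KP_{ij})}L\to\mu_i+\frac{B_{ij}}{\rho_j}\quad(i\ne j).
\end{equation}
For $i\ne j$, expanding~\eqref{eq:S} gives
\[
S_{ij}=t_{ij}-\tau_{ij}-\sum_{l\ne i,j}n_lP_{il}P_{jl},\qquad t_{ij}=n_iQ_{ii}P_{ji}+n_jQ_{jj}P_{ij},\qquad\tau_{ij}=\frac{\lambda^2}K+N_Ty_iy_j.
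\]
By~\eqref{eq:lim}, $t_{ij}$ is of the same order as $P_{ij}+P_{ji}$. The sum over $l$ is $o(\max_lt_{il})$, and $\tau_{ij}=O(1/K+y_i)$. Taking the maximum over $j$, we find $\max_lt_{il}=O(\|\bm S\|+1/K+y_i)$. Hence the sum over $l$ is
\[
O\big((\|\bm S\|+1/K+y_i)(\|\bm S\|+1/K+y_j)\big)=o(\|\bm S\|+\tau_{ij}),
\]
where we used $\bm S\to0$, $\bm y\to0$ and $N_T\to\infty$. Thus
\begin{equation}\label{eq:Sij}
S_{ij}=t_{ij}-(1+o(1))\tau_{ij}+o(\|\bm S\|).
\end{equation}
By~\eqref{eq:exp},
\[
\frac{\log(t_{ij}/\tau_{ij})}L\to\max\Big\{\mu_i+\frac{B_{ij}}{\rho_j},\ \mu_j+\frac{B_{ij}}{\rho_i}\Big\}-(\mu_i+\mu_j-1)_+.
\]
The right side is strictly increasing in $B_{ij}$ and vanishes at $B^*_{ij}$. So
\begin{equation}\label{eq:sign}
t_{ij}/\tau_{ij}\to\infty\ \text{ if }B_{ij}>B^*_{ij},\qquad t_{ij}/\tau_{ij}\to0\ \text{ if }B_{ij}<B^*_{ij}.
\end{equation}
In particular, if $\bm S=0$ along the subsequence, then $\bm B=\bm B^*$ by~\eqref{eq:Sij}.

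\smallskip\noindent\textbf{Step 4: the rank.} Suppose that $\bm B^*$ has a negative eigenvalue and that $\bm X$ is invertible along a subsequence. Then $\bm S=0$ by~\eqref{eq:S}. So $\bm B^*=\bm B\succeq0$, a contradiction.

Now suppose that $\bm B^*\succ0$ and that $\bm X$ is singular along a subsequence. Then $\bm B$ is singular, so $\bm B\ne\bm B^*$, and $\bm S\ne0$ eventually. Pass to a further subsequence along which $\bm S/\|\bm S\|\to\hat{\bm S}$. This limit is nonzero and positive semidefinite, and $\bm B\hat{\bm S}=0$. By~\eqref{eq:Sij} and~\eqref{eq:sign}, $(B_{ij}-B^*_{ij})\hat S_{ij}\ge0$ for all $i\ne j$. The diagonals of $\bm B$ and $\bm B^*$ agree. Hence
\[
0=\langle\bm B,\hat{\bm S}\rangle\ge\langle\bm B^*,\hat{\bm S}\rangle>0,
\]
again a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:many}]
Take $M=3J$, with three head classes having $\rho_i=1000^c$ for each $c=1,\dots,J$. We first note that $|B^*_{ij}|\le\rho_i$ when $i\ne j$ and $\rho_i\le\rho_j$. The second term in the definition of $B^*_{ij}$ is at most $\rho_i$. The first term is zero if $\mu_j=1$, and otherwise it is at most $\lambda\rho_i\rho_j<\rho_i$.

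Consider the matrix with entries $B^*_{ij}/\sqrt{\rho_i\rho_j}$, which is congruent to $\bm B^*$. Its diagonal entries are $5/4-\mu_i$. Its off-diagonal entries within a cluster are $-\min\{\mu_i,1-\mu_i\}$. Its entries between clusters $c\ne c'$ are at most $1000^{-|c-c'|/2}$ in absolute value. In any row, the absolute values of these last entries sum to at most $6/(\sqrt{1000}-1)<1/4$.

Let $\lambda=1000^{-c}$ with $1\le c\le J+1$. Then each $\mu_i$ is either $1$ or at most $10^{-3}$, so $5/4-\mu_i-2\min\{\mu_i,1-\mu_i\}\ge1/4$. The matrix is strictly diagonally dominant, and $\bm B^*\succ0$.

Let $\lambda=1000^{-c}/2$ with $1\le c\le J$. Then $\mu_i=1/2$ on cluster $c$. The entries of the corresponding diagonal block sum to $3(3/4-1)<0$, so $\bm B^*$ has a negative eigenvalue.

These $2J+1$ values of $\lambda$ interlace, and for large $L$ they all lie in $(e^{-L/2},1000)$. Choose one $L$ for which Proposition~\ref{prop:limit} applies to each of them. Rescaling the class sizes by $e^L$ makes them integers and completes the proof.
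\end{proof}

\begin{thebibliography}{99}
\bibitem{BKV23} T.~Behnia, G.~R. Kini, V.~Vakilian, and C.~Thrampoulidis. On the implicit geometry of cross-entropy parameterizations for label-imbalanced data. \emph{AISTATS}, 2023. arXiv:2303.07608.
\bibitem{DTN24} H.~Dang, T.~Tran, T.~Nguyen, and N.~Ho. Neural collapse for cross-entropy class-imbalanced learning with unconstrained ReLU features model. \emph{ICML}, 2024. arXiv:2401.02058.
\bibitem{DNT23} H.~Dang, T.~Tran, S.~Osher, H.~Tran-The, N.~Ho, and T.~Nguyen. Neural collapse in deep linear networks: from balanced to imbalanced data. \emph{ICML}, 2023. arXiv:2301.00437.
\bibitem{EHJT04} B.~Efron, T.~Hastie, I.~Johnstone, and R.~Tibshirani. Least angle regression. \emph{Annals of Statistics}, 32(2):407--499, 2004.
\bibitem{FHLS21} C.~Fang, H.~He, Q.~Long, and W.~J. Su. Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training. \emph{PNAS}, 118(43), 2021.
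\bibitem{HL24} W.~Hong and S.~Ling. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. \emph{JMLR}, 25(192):1--48, 2024. arXiv:2309.09725.
\bibitem{K91} A.~G. Khovanskii. \emph{Fewnomials}. American Mathematical Society, 1991.
\bibitem{LXS26} Q.~Li, H.~Xiao, L.~Shen, and Y.~Huang. Neural collapse on imbalanced datasets and open-set scenario. arXiv:2611.07753, 2026.
\bibitem{L24} H.~Liu. The exploration of neural collapse under imbalanced data. arXiv:2411.17278, 2024.
\bibitem{MY12} J.~Mairal and B.~Yu. Complexity analysis of the Lasso regularization path. \emph{ICML}, 2012.
\bibitem{MPP20} D.~G. Mixon, H.~Parshall, and J.~Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
\bibitem{PHD20} V.~Papyan, X.~Y. Han, and D.~L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 117(40):24652--24663, 2020.
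\bibitem{RFP10} B.~Recht, M.~Fazel, and P.~A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review}, 52(3):471--501, 2010.
\bibitem{TKV22} C.~Thrampoulidis, G.~R. Kini, V.~Vakilian, and T.~Behnia. Imbalance trouble: revisiting neural-collapse geometry. \emph{NeurIPS}, 2022. arXiv:2208.05512.
\bibitem{ZDZ21} Z.~Zhu, T.~Ding, J.~Zhou, X.~Li, C.~You, J.~Sulam, and Q.~Qu. A geometric analysis of neural collapse with unconstrained features. \emph{NeurIPS}, 2021.
\end{thebibliography}
\end{document}
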